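# The Memory and Effectiveness of Markov Prediction Against a Finite Automaton

Claude

*Autonomous unpublished manuscript*

Gambling on an arbitrary sequence is considered, with a fixed deterministic finite automaton as the competitor. A Markov method of order $k$ is constructed whose asymptotic loss per letter is at most $2^{-\gamma k+o(k)}$ on every sequence, in place of the known $O(1/k)$. The number $\gamma>0$ comes from a matrix in which the stakes of two states enter with powers $1/3$ and $2/3$. For strongly connected automata satisfying a symmetry condition, this exponent is proved to be exact. Ryabko's universal method is then shown to lose $O(n^{-c})$ per letter against every automaton, where the best $c>0$ depends on the automaton and can be arbitrarily small. The rate $O(\log n/n)$ stated for this method in 1994 holds for a strongly connected automaton if and only if the automaton has finite memory.

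## 1. Introduction

A finite automaton can remember an event, or the parity of a count, for an unlimited time. A Markov method of order $k$ sees only the last $k$ letters. Nevertheless, Markov methods of growing order catch up with every automaton on every sequence. We ask how fast they do so.

Ryabko [8] used this fact to show that his method $\rho$, a mixture of Markov estimators of all orders, is asymptotically no worse than any automaton. Theorem 3 of [8] states that the loss per letter after $n$ letters is $O(\log n/n)$. Its proof, however, leaves a term $N^{-1}\log|S|$, where $S$ is the set of states and $N$ is a block length, and concludes only that the loss tends to zero.

Related comparisons appear in [13, 2, 3, 7]. The best estimate we know for individual sequences is that a suitable Markov method of order $k$ loses at most about $\log|S|/(k+1)$ per letter; see [7] and the recent treatment in [9]. For $\rho$ this gives $O(1/\log n)$. For hidden Markov sources, a bound of order $1/k$ in the mean is studied in [10]. Exponential convergence in the mean was proved by Travers and Crutchfield [12] when the automaton itself generates the data, and for a wide class of hidden Markov sources in [11].

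The present work obtains exponential convergence on all sequences. It also finds the exact exponent under a connectivity and symmetry condition, and this exponent can be smaller than the one for random data. Unlike the bound $\log|S|/(k+1)$, our estimates depend on the stakes of the automaton.

Section 2 constructs the Markov method, and Section 3 proves the lower bound. Section 4 applies both to $\rho$. There the rate stated in [8] is disproved, and the rate $O(1/\log n)$ is improved to a power of $n$. The lower bounds concern Markov methods and $\rho$, not arbitrary prediction methods.

We use Kelly's game [4]. Let $A$ be a finite alphabet. After a word $x$, a method $J$ stakes the share $P_J(a|x)$ of its capital on the letter $a$. Let $P_J(x)$ be the product of the stakes placed on the successive letters of $x\in A^n$. The capital is then $|A|^nP_J(x)$, and its growth rate is

$$L_J(x)=\log|A|+\frac1n\log P_J(x).$$

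Logarithms are binary. The *regret* of $J$ against a method $\alpha$ is

$$n\bigl(L_\alpha(x)-L_J(x)\bigr)=\log\frac{P_\alpha(x)}{P_J(x)}.$$

Only words with $P_\alpha(x)>0$ are considered.

As an illustration, take the alternating coin (cf. [12]). This two-state automaton stakes $p$ and $q=1-p$ on the letter 0 at odd and even moments respectively, where $0<p<1/2$. Suppose it generates the data from a random initial state. The mean loss of the best method of order $k$ is at most the entropy of the state given $k$ letters. Since binary entropy is at most $2\sqrt{x(1-x)}$, this loss is at most $(2\sqrt{pq})^k$. On the worst sequence, by Theorems 1 and 2, the best method loses

$$\bigl(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}\bigr)^{k+o(k)},$$

which is exponentially larger. Table I compares the two bases.

**TABLE I.** Decay of the loss per additional letter of memory

| $p$ | 0.4 | 0.25 | 1/9 | 0.01 |
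|---|---|---|---|---|
| Worst sequence (exact base) | 0.982 | 0.881 | 2/3 | 0.260 |
| Random sequence (upper bound) | 0.980 | 0.866 | 0.629 | 0.199 |

## 2. Markov Prediction

An automaton $\alpha$ has a finite set of states $S$, an initial state $s_0$, transitions $(s,a)\mapsto sa$, and a distribution of stakes $p(\cdot|s)$ at each state. Let $P_s$ be the method obtained by starting at $s$, so that $P_\alpha=P_{s_0}$. A word $w$ is *admissible from $s$* if $P_s(w)>0$. When no state is named, $s_0$ is meant. Let $2^{-\chi}$ be the least positive stake.

We delete the states not reached by admissible words and identify states with the same $P_s$. Transitions with zero stake may be directed arbitrarily. This does not change $P_\alpha$, and all automata below are assumed to be reduced in this way. Constants may depend on $\alpha$.

The *pair graph* has the vertices $(s,t)$ with $s\ne t$. A letter $a$ gives an edge from $(s,t)$ to $(sa,ta)$ if $sa\ne ta$ and $p(a|s)p(a|t)>0$. Give this edge the weight

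$$p(a|s)^{1/3}\,p(a|t)^{2/3}.$$

Let $G$ be the matrix of weights, with parallel edges added. Define $\gamma$ by letting $2^{-\gamma}$ be the spectral radius of $G$. For one state put $\gamma=\infty$.

The row sums of $G^j$ are

$$\sum_{w\in A^j:\ sw\ne tw}P_s(w)^{1/3}P_t(w)^{2/3}.\tag{1}$$

For large $j$ the distributions $P_s$ on $A^j$ are distinct, so Hölder's inequality makes each of these sums less than 1. Hence $\gamma>0$.

We have $\gamma=\infty$ exactly when the sums (1) vanish for some $j$. This means that the last $j$ letters of an admissible word determine the state, and we then say that $\alpha$ has *finite memory*.

A *Markov method of order $k$* stakes uniformly on the first $k$ letters, and afterwards uses a fixed function of the last $k$ letters. Put

$$r_k(\alpha)=\inf_Q\ \limsup_{n\to\infty}\ \max_{x\in A^n}\bigl(L_\alpha(x)-L_Q(x)\bigr),$$

where $Q$ ranges over these methods.

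**Theorem 1.** *Let $\alpha$ be any automaton with $\gamma<\infty$. For all large $k$ there is a Markov method $Q$ of order $k$ such that, for every $n$ and every admissible $x\in A^n$,*

$$\log\frac{P_\alpha(x)}{P_Q(x)}\le n\,2^{-\gamma k+O(k^{2/3}\log k)}+O(k^2).\tag{2}$$

*In particular, $r_k(\alpha)\le2^{-\gamma k+o(k)}$.*

*Proof.* The method follows a state when that state explains the recent letters well, and otherwise makes a neutral bet. This test resembles window-limited change detection [6]. An adversary can make the method follow a wrong state. We shall show that doing so costs the automaton at least as much as it costs the method.

*Step 1. The construction.* Put

$$m=\lceil k^{1/3}\rceil,\qquad M=m+1,\qquad \ell=\lfloor k/M\rfloor,\qquad \varepsilon=\frac{2(\gamma+\chi)}{\gamma m}.$$

We first predict whole blocks $w\in A^\ell$. Let

$$U(w)=\max\Bigl\{\max_sP_s(w),\ \ 2^{\gamma\ell}\max_{sw\ne tw}P_s(w)^{1/3}P_t(w)^{2/3}\Bigr\},$$

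where an empty maximum is zero. Put $Z=\sum_wU(w)$ and $V=U/Z$. The entries of $2^{\gamma\ell}G^\ell$ grow at most polynomially, so (1) gives $1\le Z\le \ell^{O(1)}$.

Define the *deficiency* $d(s,w)=\log(U(w)/P_s(w))$, with value $\infty$ when $P_s(w)=0$. It is nonnegative, and it is at most $(\gamma+\chi)\ell$ when finite. Moreover,

$$d(s,w)+2d(t,w)\ge3\gamma\ell\qquad\text{whenever }sw\ne tw.\tag{3}$$

Set

$$\varphi=(1-\varepsilon)\gamma\ell m,\qquad z=\log(2MZ/\varepsilon),\qquad \psi=\varphi-M(\log Z+z/\varepsilon).$$

Then $\psi=\gamma k-O(k^{2/3}\log k)$. We take $k$ so large that $\psi>0$ and $\varepsilon\le1/2$.

Consider blocks $w_1,\dots,w_N$. A *path* is a sequence of states, over an interval of indices, with $\sigma_{i+1}=\sigma_iw_i$. Two paths that differ at some moment differ at all earlier moments where both are defined. Write

$$d_i^\sigma=d(\sigma_i,w_i),\qquad D_\sigma[j,i)=d_j^\sigma+\dots+d_{i-1}^\sigma.$$

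Let $\Delta_{j,i}(s)$ be the minimum of $D_\sigma[j,i)$ over paths on $[j,i]$ with $\sigma_i=s$, or $\infty$ if there is no such path.

A state $s$ is *plausible* at a moment $i>m$ if $\Delta_{i-m,i}(s)\le\varphi$. At most one state is plausible, since two would give $3\gamma\ell m\le3\varphi$ by (3).

If no state is plausible, we predict $w_i$ by $R_i=V$. If $s$ is plausible, we use

$$R_i=(1-\varepsilon)P_s+\frac\varepsilon M\sum_{j=i-m}^{i}\frac{P_s+Y_{j,i}(s)V}{1+Y_{j,i}(s)},
\qquad Y_{j,i}(s)=2^{\Delta_{j,i}(s)-\psi}Z^{\,j-i}.\tag{4}$$

In both cases $R_i$ is a distribution on $A^\ell$ given by a fixed function of the preceding $m$ blocks.

*Step 2. The gain at one moment.* Let $s_1,s_2,\dots$ be the true states of the automaton, with $w_1\cdots w_N$ admissible from $s_1$. Put

$$d_i=d(s_i,w_i),\qquad g_i=\log\frac{R_i(w_i)}{P_{s_i}(w_i)}.$$

Call a moment $i\in(m,N]$ *right* if $s_i$ is plausible, *wrong* if another state is plausible, and *idle* otherwise. Let $B$ be the set of wrong and idle moments.

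At an idle moment put $c_i=0$. At a wrong moment with plausible state $s$, put

$$c_i=\min\{d(s,w_i),\ \varphi-\Delta_{i-m,i}(s)\}\ge0.$$

Then

$$g_i\ge d_i-c_i-z\qquad(i\in B).\tag{5}$$

Indeed, at an idle moment $g_i=d_i-\log Z$. At a wrong moment $R_i\ge P_s/2$. Also $Y_{i-m,i}(s)\ge2^{\Delta_{i-m,i}(s)-\varphi}$, and the latter number is at most 1. So the term $j=i-m$ in (4) gives

$$R_i\ge\frac{\varepsilon}{2M}\,2^{\Delta_{i-m,i}(s)-\varphi}\,V.$$

These two bounds on $R_i$ prove (5).

Now abbreviate $Y_{j,i}=Y_{j,i}(s_i)$, and for every $i\in(m,N]$ put

$$h_i=\frac1M\sum_{j=i-m}^{i}\log\frac{1+Y_{j,i+1}}{1+Y_{j,i}}.$$

Extending a minimizing path by one block shows that

$$Y_{j,i+1}\le Y_{j,i}\,2^{d_i}/Z=Y_{j,i}\,V(w_i)/P_{s_i}(w_i).$$

Therefore $h_i\le d_i$ always. At right moments, (4) and the concavity of the logarithm give $g_i\ge\varepsilon h_i$.

With $\Phi_i=\sum_{j=i-m}^i\log(1+Y_{j,i})\ge0$, we have

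$$Mh_i=\Phi_{i+1}-\Phi_i+\log(1+Y_{i-m,i+1})-\log(1+2^{-\psi}).$$

If $i+1\in B$, then $\Delta_{i-m,i+1}(s_{i+1})\ge\Delta_{i+1-m,i+1}(s_{i+1})>\varphi$, and hence $\log Y_{i-m,i+1}\ge Mz/\varepsilon$. Since $\Phi_{m+1}/M=O(k)$, summation gives

$$\varepsilon\sum_{i>m}h_i\ge|B|z-2N2^{-\psi}-O(k).$$

The sum of $g_i$ over right moments is at least $\varepsilon\sum_{i>m}h_i-\varepsilon\sum_{i\in B}d_i$. Adding (5), we obtain

$$\sum_{i>m}g_i\ge\sum_{i\in B}\bigl((1-\varepsilon)d_i-c_i\bigr)-2N2^{-\psi}-O(k).\tag{6}$$

*Step 3. The cost of wrong moments.* We claim that every wrong moment $t>2m$ is the last point of an interval $I\subset B$ such that

$$\sum_{i\in I}c_i\le\varphi,\qquad \sum_{i\in I}(d_i-c_i)\ge2\varepsilon\gamma\ell m.\tag{7}$$

For each non-idle moment $i$, fix a minimizing path $\sigma^i$ on $[i-m,i]$ that ends at the plausible state. Put $\sigma=\sigma^t$. This path differs from the true path throughout $[t-m,t]$.

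Let $u$ be the last non-idle moment in $[t-m,t)$ whose plausible state is not $\sigma_u$. Take $I=(u,t]$, or $I=[t-m,t]$ if there is no such moment. In either case $I\subset B$. We have $c_i\le d_i^\sigma$ for $i\in I\setminus\{t\}$, and $c_t\le\varphi-D_\sigma[t-m,t)$. This gives the first part of (7).

Suppose $u$ does not exist. Using (3) in both orders gives $d_i+d_i^\sigma\ge2\gamma\ell$ on $[t-m,t)$. Thus

$$\sum_I(d_i-c_i)\ge2\gamma\ell m-2\varphi=2\varepsilon\gamma\ell m.$$

Suppose now that $u$ exists. Let $v$ be the last non-idle moment in $[u,t]$ with $\sigma^v_u\ne\sigma_u$. The moment $u$ has this property and $t$ does not, so $u\le v<t$. Let $\tau\le t$ be the first non-idle moment after $v$. Put $\xi=\sigma^v$ and $\zeta=\sigma^\tau$.

By the choice of $v$, the paths $\zeta$ and $\sigma$ agree on $[u,\tau]$, while $\xi$ differs from both at all moments up to $u$. If $v>u$, then $\xi_v=\sigma_v\ne s_v$ by the choice of $u$. In that case $\xi$ also differs from the true path at all moments up to $v$.

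The moments strictly between $v$ and $\tau$ are idle, and $d_u,d_v^\sigma\le(\gamma+\chi)\ell$. Consequently,

$$\sum_I(d_i-c_i)\ge\sum_{u\le i<t}d_i-D_\sigma[u,v)-D_\sigma[\tau,t)-c_t-2(\gamma+\chi)\ell.\tag{8}$$

Plausibility at $v$ and $\tau$, and the definition of $c_t$, give

$$\varphi\ge D_\xi[\tau-m,v),\qquad \varphi\ge D_\zeta[\tau-m,\tau),\qquad \varphi\ge D_\sigma[t-m,t)+c_t.$$

Add these inequalities to (8) with multipliers $1$, $1/2$ and $3/2$. On the right, $c_t$ gets a positive coefficient and can be dropped. The deficiencies collect as follows, and each lower bound follows from (3).

| Range of $i$ | Contribution | At least |
|---|---|---|
| $[\tau-m,t-m)$ | $\frac12(d_i^\zeta+2d_i^\xi)$ | $3\gamma\ell/2$ |
| $[t-m,u)$ | $\frac14(d_i^\xi+2d_i^\zeta)+\frac34(d_i^\xi+2d_i^\sigma)$ | $3\gamma\ell$ |
| $[u,v)$ | $\frac12(d_i+2d_i^\sigma)+\frac12(d_i+2d_i^\xi)$ | $3\gamma\ell$ |
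| $[v,\tau)$ | $d_i+2d_i^\sigma$ | $3\gamma\ell$ |
| $[\tau,t)$ | $\frac12(d_i^\sigma+2d_i)$ | $3\gamma\ell/2$ |

The first and last ranges each have $t-\tau$ points. The other three together have $m-(t-\tau)$ points. The total is therefore at least $3\gamma\ell m$, and

$$\sum_I(d_i-c_i)\ge3\gamma\ell m-3\varphi-2(\gamma+\chi)\ell=2\varepsilon\gamma\ell m.$$

This proves (7). It follows that

$$\sum_I\bigl((1-\varepsilon)d_i-c_i\bigr)=(1-\varepsilon)\sum_I(d_i-c_i)-\varepsilon\sum_Ic_i\ge2\varepsilon\varphi-\varepsilon\varphi\ge0.$$

Apply the claim to the last wrong moment, then to the last wrong moment before its interval, and so on. The resulting intervals are disjoint and cover all wrong moments after $2m$. The other wrong moments have total cost at most $m\varphi=O(k^2)$, and idle moments contribute nonnegative terms. Thus (6) becomes

$$\sum_{i>m}g_i\ge-2N2^{-\psi}-O(k^2).\tag{9}$$

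*Step 4. From blocks to letters.* For $0\le r<\ell$, let $q_r$ be the conditional distribution, under $R_i$, of letter $r+1$ of a block given its first $r$ letters. Take it uniform if the condition has probability zero. It is a fixed function of the last $m\ell+r\le k$ letters. Let $Q$ use the stakes $q=\ell^{-1}\sum_rq_r$.

Since $\log q\ge\ell^{-1}\sum_r\log q_r$, the regret of $Q$ is at most the average regret of the block method over the $\ell$ possible alignments of the blocks. For each alignment, complete the last block admissibly and apply (9). The first $k$ letters and the completion add only $O(k)$ to the bound. This gives (2). ∎

## 3. The Lower Bound for Markov Prediction

An automaton is *strongly connected* if every state leads to every other by a word admissible from it. When $\gamma<\infty$, call a strongly connected component of the pair graph *dominant* if its submatrix of $G$ has spectral radius $2^{-\gamma}$. Such a component always exists. We shall use the following symmetry condition.

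**(S)** Some dominant component is invariant under the exchange $(s,t)\mapsto(t,s)$.

The exchange maps the pair graph onto itself. So (S) holds whenever only one component contains a cycle, as for the alternating coin. Put $\gamma^*=\gamma$ if (S) holds, and $\gamma^*=3\gamma$ otherwise.

**Theorem 2.** *If $\alpha$ is strongly connected and $\gamma<\infty$, then $r_k(\alpha)\ge2^{-\gamma^*k-o(k)}$. If (S) also holds, then*

$$r_k(\alpha)=2^{-\gamma k+o(k)}.$$

*Proof.* We begin with an auxiliary assertion, which will be used again in Section 4. Distances between distributions on $A$ are taken in the maximum norm. For a method $R$ we write $R(w)$ in place of $P_R(w)$.

Given $k$ and a state $s$, call $R$ *$\delta$-Markov* if $\|R(\cdot|y)-R(\cdot|y')\|\le\delta$ whenever $y,y'$ are admissible from $s$, have lengths in $[k,2k)$, and have the same last $k$ letters.

**Lemma.** *For every sufficiently small $\varepsilon>0$ there is $\delta>0$ with the following property. For all large $k$ and every state $s$, there is a distribution $\nu_s$ on the words of length $2k$ admissible from $s$ such that every $\delta$-Markov method $R$ satisfies at least one of the inequalities*

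$$\sum_{w\in A^{2k}}\sqrt{P_s(w)R(w)}\le1-2^{-(\gamma^*+3\varepsilon)k},\tag{10}$$

$$\mathbf E_{\nu_s}\log\frac{P_s(w)}{R(w)}\ge\frac{\varepsilon k}2.\tag{11}$$

*Proof of the lemma.* Choose a constant $b$ such that the $P_t$ are distinct on $A^b$, and any state leads to any other by an admissible word of length less than $b$. Let $u_t$ be such a word from $s$ to $t$.

Say that $R$ *errs* at an admissible word $y$ if $\|R(\cdot|y)-p(\cdot|sy)\|>\delta$. Let $e$ be the $P_s$-probability that $R$ errs at some prefix of length less than $2k$. If $R$ errs at $y$, then

$$\sum_a\Bigl(\sqrt{P_s(ya)}-\sqrt{R(ya)}\Bigr)^2\ge P_s(y)\Bigl[1-\Bigl(\sum_a\sqrt{p(a|sy)R(a|y)}\Bigr)^2\Bigr]\ge\delta^2P_s(y).$$

The first inequality comes from minimizing over the value of $R(y)$. The second holds because, by Cauchy–Schwarz, the bracket is at least the square of the total variation distance.

Sum over the words at which the first error occurs. These form a prefix-free set, and refining a partition cannot decrease the sum of squares on the left. Hence the left side of (10) is at most $1-\delta^2e/2$. So for large $k$ either (10) holds or

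$$e<2^{-(\gamma^*+2\varepsilon)k}.\tag{12}$$

Assume (12). We shall use it through the following immediate observation.

(∗) Let a random word $W$ of fixed length have law $\pi$, and suppose that $\log(\pi(W)/P_t(W))\le(\gamma^*+\varepsilon)k+o(k)$ with probability $1-o(1)$. Then a set of words of $P_t$-probability $O(e)$ contains $W$ with probability $o(1)$.

Let $\Gamma$ be a dominant component, chosen invariant under the exchange if (S) holds. Let $F$ be the positive right Perron eigenvector of its matrix. The usual change of measure for Markov chains (see [1]) defines an irreducible chain on $\Gamma$ with edge probabilities

$$\mu(a|t,t')=2^\gamma p(a|t)^{1/3}p(a|t')^{2/3}\,\frac{F(ta,t'a)}{F(t,t')}.$$

Let $g$ and $h$ be the stationary means of

$$\log\frac{\mu(a|t,t')}{p(a|t)}\qquad\text{and}\qquad\log\frac{\mu(a|t,t')}{p(a|t')},$$

respectively. Both are nonnegative. The terms with $F$ cancel in the stationary mean, so

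$$g+2h=3\gamma.$$

By the ergodic theorem, the sums of these two logarithms over $j\le k$ steps are $jg+o(k)$ and $jh+o(k)$. This holds in probability and in mean, uniformly in $j$ and in the initial pair.

*Case 1: $\max(g,h)\le\gamma^*$.* Run $\mu$ for $k$ steps from a pair $(t,t')\in\Gamma$, obtaining a word $W$. The states $tW$ and $t'W$ are distinct. Take a shortest word to which they give different probabilities, and delete its last letter. The resulting word $y$ has length less than $b$, is admissible from both states, and leads them to states with different stakes.

Choose $3\delta$ smaller than every nonzero distance between the stakes of two states. The words $u_tWy$ and $u_{t'}Wy$ have the same last $k$ letters, so $R$ errs at one of them.

The words $W$ giving an error at $u_tWy$ have $P_t$-probability at most $2^{2\chi b}e$. The same holds for $t'$. By (∗), each of the two events has probability $o(1)$, a contradiction. Thus (10) always holds in this case, and we may take $\nu_s=P_s$.

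*Case 2: $\max(g,h)>\gamma^*$.* Since $\max(g,h)\le3\gamma$, condition (S) holds and $\gamma^*=\gamma$. The formula $\mu'(a|t,t')=\mu(a|t',t)$ defines a second chain on $\Gamma$, for which $g$ and $h$ change roles. The stationary mean of $\log(\mu'/\mu)$ under $\mu'$ is

$$(h+2g)/3-\gamma=(g-h)/3.$$

It is nonnegative, and $g=h$ belongs to Case 1. Hence $g>h$. Take $\varepsilon<(g-h)/3$ and $\delta=\varepsilon2^{-\chi}/20$.

Fix $(t,t')\in\Gamma$ and let $k_1=\lfloor k/3\rfloor$. The law $\nu_s$ first writes $u_{t'}$. Starting from $(t,t')$, it then generates an *excursion* consisting of

- $k_1$ letters from $\mu$,
- $k-k_1$ letters from $\mu'$,
- $k_1$ letters from $\mu$.

The automaton's own stakes generate the remaining letters up to length $2k$. During the excursion the second coordinate of the pair is the true state. Call the first coordinate the false state. Put

$$k_2=k-\Bigl\lfloor\Bigl(\frac{g-h}3-\varepsilon\Bigr)\frac kg\Bigr\rfloor,$$

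so that $k_1\le k_2\le k$. We estimate the expected regret on three parts of the excursion.

*Letters $1,\dots,k_2$.* The logarithmic ratio of their probability to their $P_{t'}$-probability is, with probability $1-o(1)$,

$$hk_1+g(k_2-k_1)+o(k)=(\gamma+\varepsilon)k+o(k).$$

By (∗), with probability $1-o(1)$ the method does not err on this part.

If a stake of $R$ is within $2\delta$ of a positive stake $p(a|\sigma)$, then $\log(p(a|\sigma)/R(a|\cdot))\ge-3\delta2^\chi$. Without this closeness the logarithm is still at least $-\chi$. So the expected regret on this part is at least $-3\delta2^\chi k-o(k)$.

*Letters $k_2+1,\dots,k$.* Given the past, the next letter has law $\mu'$, and the conditional mean of $\log(\mu'/R)$ is nonnegative. The expected regret on this part is therefore at least

$$-g(k-k_2)-o(k)=-\Bigl(\frac{g-h}3-\varepsilon\Bigr)k-o(k).$$

*Letters $k+1,\dots,k+k_1$.* Consider the window $W$ of $k$ letters preceding one of these letters. It contains exactly $k_1$ steps of $\mu$ and $k-k_1$ steps of $\mu'$. Condition on the pair at the beginning of the window, and let $\sigma$ be its false state. The logarithmic ratio of the conditional probability of $W$ to $P_\sigma(W)$ is, with probability $1-o(1)$,

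$$gk_1+h(k-k_1)+o(k)=\gamma k+o(k).$$

The words $W$ for which $R$ errs at $u_\sigma W$ have $P_\sigma$-probability at most $2^{\chi b}e$. By (∗), such an error has probability $o(1)$, uniformly in the position of the window.

In the absence of this error, the $\delta$-Markov property puts the actual stakes of $R$ within $2\delta$ of those of the false state $\sigma W$. Under $\mu$, the logarithmic ratio of the true stake to the false stake has stationary mean $g-h$. Thus the expected regret on this part is at least

$$(g-h)k/3-3\delta2^\chi k-o(k).$$

The word $u_{t'}$ contributes at least $-\chi b$. The letters after the excursion have nonnegative expected regret. The total is at least $(\varepsilon-6\delta2^\chi)k-o(k)$, which exceeds $\varepsilon k/2$ for large $k$. The lemma is proved.

To finish the theorem, generate successive blocks of length $2k$. When the current state is $s$, use the law

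$$(1-f)P_s+f\nu_s,\qquad f=2^{-(\gamma^*+4\varepsilon)k}.\tag{13}$$

A Markov method of order $k$, conditioned on the preceding blocks, is $\delta$-Markov. Its expected regret under $P_s$ is at least $2(1-\sum\sqrt{P_sR})\ge0$, and under $\nu_s$ it is at least $-2k\chi$. For large $k$, either (10) or (11) therefore makes its expected regret under (13) at least $f$ per block. Hence $r_k(\alpha)\ge f/(2k)$.

Since $\varepsilon$ is arbitrarily small, the lower bound follows. Under (S), Theorem 1 gives equality. ∎

## 4. The Efficiency of the Universal Method

We recall the method of [8]. The method $\rho_j$ stakes uniformly on the first $j$ letters. Afterwards it uses the Krichevsky–Trofimov stakes

$$\frac{n_{wa}+1/2}{n_w+|A|/2}.\tag{14}$$

Here $w$ consists of the last $j$ letters, $n_{wa}$ counts the occurrences of $wa$ so far, and $n_w=\sum_an_{wa}$. Then

$$\rho(x)=\sum_{j\ge0}\lambda(j)\rho_j(x),$$

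where $\lambda$ is a probability distribution with $-\log\lambda(j)=O(\log(j+2))$.

We use the bound of [5] for individual words. On $l\ge1$ uses of one context $w$, the regret of (14) against any fixed stakes is at most $\frac{|A|-1}2\log l+O(1)$, with a constant depending only on $|A|$.

Call a word *possible* if it is admissible from some state. The number of possible words of length $k$ is submultiplicative in $k$. So it equals $2^{Hk+o(k)}$, and is at least $2^{Hk}$, for some $H\le\log|A|$. If all stakes are positive, then $H=\log|A|$.

**Theorem 3.** *For every automaton with $\gamma<\infty$, uniformly over admissible $x\in A^n$,*

$$\log\frac{P_\alpha(x)}{\rho(x)}\le n^{H/(H+\gamma)+o(1)}.$$

*If $\gamma=\infty$, the regret is $O(\log n)$.*

*Proof.* Let $k=\lceil\log n/(H+\gamma)\rceil$. The word $x$ contains at most $2^{Hk+o(k)}$ contexts of length $k$. Use $\rho\ge\lambda(k)\rho_k$, and compare $\rho_k$ in each context with the method of Theorem 1. The regret is at most

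$$n2^{-\gamma k+o(k)}+2^{Hk+o(k)}\,O(\log n)+O(k^2),$$

as required. If $\gamma=\infty$, the stakes of $\alpha$ are eventually a function of a fixed number of preceding letters, and the same comparison applies with fixed $k$. ∎

**Theorem 4.** *Let $\alpha$ be strongly connected with $\gamma<\infty$, and put*

$$\beta=\frac{H}{\max\{H+\gamma^*,\ \chi\}}.$$

*Then $\beta>0$, and there is an infinite sequence on whose prefixes the regret of $\rho$ is at least $n^{\beta-o(1)}$ along infinitely many lengths $n$. In particular, if (S) holds and $\chi\le H+\gamma$, the exponent in Theorem 3 cannot be decreased.*

*Proof.* If every state had only one letter of positive stake, the $P_s$ would be distinct point masses. The sums (1) would then vanish for large $j$, contrary to $\gamma<\infty$. So some state has two such letters, and strong connectivity gives $H>0$.

There are at least two states, so some state has nonuniform stakes. Enlarge the constant $b$ of Section 3 so that no $P_s$ is uniform on $A^b$. Then

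$$\theta=\max_s\sum_{w\in A^b}\sqrt{P_s(w)|A|^{-b}}<1.$$

Fix an admissible word $x_0$ and a small $\varepsilon>0$, and put $K=\max\{H+\gamma^*,\chi\}+5\varepsilon$. For all large $k$ we shall find an admissible extension of $x_0$ with length at most $2^{(K+\varepsilon)k}$ and regret at least $2^{(H-\varepsilon)k}$. Repeating this construction with $\varepsilon\to0$ proves the theorem.

*Step 1. The orders greater than $k$.* Let $T=\sum_{j>k}\lambda(j)\rho_j$. Extend $x_0$ to a word $x'$ by $\lceil2^{Kk}\rceil$ blocks of length $2k$, generated by the automaton's own stakes.

Given the past, a block contains any specified possible word of length $k$, followed by another letter, with probability at least $2^{-\chi(k+b)}$. Since $K>\chi$, the binomial tail bound and a union bound show that, with probability tending to 1,

$$n_w\ge k^2\quad\text{in }x'\text{ for every possible }w\text{ with }|w|\le k.\tag{15}$$

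Call a moment *fresh* if the last $k-b$ letters form a word that has not occurred before. For the next $b$ predictions, every context of length greater than $k$ is new. So all $\rho_j$ with $j>k$, and hence $T$, stake uniformly on these $b$ letters.

After $x_0$, start a stretch of $b$ letters at every fresh moment at which no stretch is in progress and $b$ letters remain. Let $J$ be the number of stretches. Under (15),

$$J\ge\bigl(2^{H(k-b)}-|x_0|-b\bigr)/b.$$

In conditional expectation, $\sqrt{T/P_\alpha}$ is multiplied by at most $\theta$ over a stretch, and by at most 1 at any other step. Therefore

$$\mathbf E\Bigl[\theta^{-J}\sqrt{T(x')/P_\alpha(x')}\Bigr]\le P_\alpha(x_0)^{-1/2}.$$

Also $\mathbf E[\rho(x')/P_\alpha(x')]\le1/P_\alpha(x_0)$. By Markov's inequality, for large $k$ we can fix an $x'$ satisfying (15) and

$$\frac{\rho(x')}{P_\alpha(x')}\le k,\qquad \frac{T(x')}{P_\alpha(x')}\le2^{-c2^{Hk}},\tag{16}$$

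where $c>0$ is a constant.

*Step 2. The orders at most $k$.* Extend $x'$ to a word $x$ by $N=\lceil2^{(H+\gamma^*+3\varepsilon)k}\rceil$ blocks with law (13). Then

$$n=|x|\le2^{(K+\varepsilon)k},\qquad fN\ge2^{(H-\varepsilon)k},\qquad kfN=o(2^{Hk}).$$

Let $R$ be $\rho_j$, for some $j\le k$, conditioned on the past at the beginning of one of these blocks. By (14) and (15), its stakes in a given context change by at most $2k/k^2$ within the block. Hence $R$ is $\delta$-Markov for large $k$.

Each stake of $R$ is at least $1/(2n+|A|)$, so $|\log(P_s/R)|=O(k^2)$ on admissible blocks. Put $\eta=k^{-5}$. Jensen's inequality and Taylor's formula give

$$\mathbf E_{P_s}(R/P_s)^\eta\le\Bigl(\sum\sqrt{P_sR}\Bigr)^{2\eta}\le1-2\eta\Bigl(1-\sum\sqrt{P_sR}\Bigr),$$

$$\mathbf E_{\nu_s}(R/P_s)^\eta\le1-\eta(\ln2)\,\mathbf E_{\nu_s}\log(P_s/R)+O(\eta/k).$$

Recall that $\log(P_s/R)\ge-2k\chi$. Under either alternative of the lemma, the expectation of $(R/P_s)^\eta$ under (13) is thus at most $1-\eta f$ for large $k$.

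If $R$ is instead the conditional law of $T$, then $\mathbf E_{P_s}(R/P_s)^\eta\le1$ and $R/P_s\le2^{2k\chi}$. The expectation under (13) is then at most $1+O(\eta kf)$.

Multiply these conditional estimates over the blocks. By (16) and the inequality $(\sum a_j)^\eta\le\sum a_j^\eta$,

$$\mathbf E\Bigl(\frac{\rho(x)}{P_\alpha(x)}\Bigr)^\eta\le(k+1)k^\eta\exp(-\eta fN)+2^{-\eta c2^{Hk}}\exp\bigl(O(\eta kfN)\bigr)\le2^{-\eta fN}$$

for large $k$. Some extension therefore has regret at least $fN\ge2^{(H-\varepsilon)k}$. ∎

**Corollary.** *For a strongly connected automaton, the estimate $L_\alpha-L_\rho=O(\log n/n)$ holds as an upper bound on every sequence if and only if the automaton has finite memory. This remains true if the constant may depend on the sequence.*

Two binary automata with two states show the range of these results.

For the alternating coin, $H=1$, while $\gamma\to0$ and $\chi\to1$ as $p\to1/2$. So for every $c>0$ there are a rational $p$ and a sequence with $L_\alpha-L_\rho\ge n^{-c}$ infinitely often. Each automaton admits a power rate, but no single power serves all two-state automata.

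Next take the automaton that records the parity of the current run of ones. Let it stake $1/2$ on the letter 1 when the run has even length, and $1/4$ when it has odd length. Its pair graph is a cycle of length two whose weights have product $1/8$. Thus (S) holds, $\gamma=3/2$, $H=1$ and $\chi=2$. The regret of $\rho$ is at most $n^{2/5+o(1)}$ on all sequences, and it is $n^{2/5+o(1)}$ along infinitely many prefixes of one sequence.

We have not determined the exact exponent of $r_k$ without (S), or the exact exponent for $\rho$ when $\chi>H+\gamma$.

## References

1. Dembo, A., and Zeitouni, O. (1998), "Large Deviations Techniques and Applications," 2nd ed., Springer, New York.
2. Feder, M. (1991), Gambling using a finite state machine, *IEEE Trans. Inform. Theory* **37**, 1459–1465.
3. Feder, M., Merhav, N., and Gutman, M. (1992), Universal prediction of individual sequences, *IEEE Trans. Inform. Theory* **38**, 1258–1270.
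4. Kelly, J. L. (1956), A new interpretation of information rate, *Bell System Tech. J.* **35**, 917–926.
5. Krichevsky, R. E., and Trofimov, V. K. (1981), The performance of universal encoding, *IEEE Trans. Inform. Theory* **27**, 199–207.
6. Lai, T. L. (1995), Sequential changepoint detection in quality control and dynamical systems, *J. Roy. Statist. Soc. B* **57**, 613–658.
7. Merhav, N., and Feder, M. (1993), Universal schemes for sequential decision from individual data sequences, *IEEE Trans. Inform. Theory* **39**, 1280–1292.
8. Ryabko, B. Ya. (1994), The complexity and effectiveness of prediction algorithms, *J. Complexity* **10**, 281–295.
9. Sagan, N., and Weissman, T. (2024), A family of LZ78-based universal sequential probability assignments, arXiv:2410.06589.
10. Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2016), Prediction with a short memory, arXiv:1612.02526.
11. Travers, N. F. (2012), Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition, arXiv:1211.6181.
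12. Travers, N. F., and Crutchfield, J. P. (2010), Asymptotic synchronization for finite-state sources, arXiv:1011.1581.
13. Ziv, J., and Lempel, A. (1978), Compression of individual sequences via variable-rate coding, *IEEE Trans. Inform. Theory* **24**, 530–536.
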